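# JACKKNIFE CONFIDENCE LIMITS FOR THE CONVEX HULL AND OTHER ESTIMATES OF A SUPPORT

Claude

*Autonomous unpublished manuscript*

The convex hull of $n$ independent, identically distributed observations has a random number $N$ of vertices. It is shown that the usual upper confidence limit for $N$ successes in $n$ binomial trials is a valid upper limit for the probability outside the hull, for every distribution, dimension, sample size and level. The same holds for the leave-one-out count of any region that grows with the sample and is unaffected by the observations inside it. For uniform samples we obtain a finite-sample upper limit for the volume of a convex support, and a two-sided interval which is asymptotically exact uniformly over all convex bodies of a given dimension $d\ge 2$.

*Key words and phrases.* Jackknife, convex hull, tolerance regions, support estimation, confidence intervals.

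**1. Introduction.** Loh (1984) studied resampling intervals for the upper endpoint $\theta$ of a distribution on the line. The resampling distributions of the sample maximum are inconsistent, and jackknife $t$-intervals have the wrong coverage (Miller, 1964). Loh found that intervals made from Hartigan's (1969) random subsamples nevertheless keep their nominal level at every sample size when the population is uniform. A resampling method can therefore be right at a boundary for reasons unrelated to consistency. On the line the reason is that the interval involves a fixed number of exchangeable spacings.

In $\mathbb R^d$ the counterpart of the maximum is the convex hull $\hat K$ of a sample $X_1,\dots,X_n$ from $F$, and the number of observations which determine it is random. Let $V=1-F(\hat K)$. If $F$ is uniform on a convex body $K$, the volume of $K$ is $|\hat K|/(1-V)$. Limits for $V$ are then limits for the volume, which takes the place of $\theta$.

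To estimate $V$ by the jackknife, leave out each observation in turn and see whether it falls outside the hull of the others. In the absence of ties this happens $N$ times, where $N$ is the number of vertices. The $n$ trials are dependent, and $V$ is itself a function of the same data. Suppose that we ignore this and treat $N$ as binomial. Write $b(k;n,v)$ and $B(k;n,v)$ for the binomial probability and distribution functions. The limits of Clopper and Pearson (1934) are defined by

$$B(k;n,\bar v_\alpha(k))=\alpha,\qquad B(k-1;n,\underline v_\alpha(k))=1-\alpha, \tag{1.1}$$

with $\bar v_\alpha(n)=1$ and $\underline v_\alpha(0)=0$. Our main result is that

$$P\{V>\bar v_\alpha(N)\}\le\alpha\qquad\text{for all } F,\ d,\ n \text{ and } \alpha. \tag{1.2}$$

Thus, for setting an upper limit, the sample may serve as its own test set. No nondecreasing function of $N$ improves on (1.2) by more than one count, even in the plane.

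Section 3 proves the inequality for every region which grows with the sample and does not change when an observation inside it is deleted. Examples are depth regions, peeled hulls, Pareto hulls and envelopes of curves. Neither of the two conditions can be omitted.

Section 4 shows that little is lost in the inequality. For convex hulls of atomless distributions, both limits in (1.1) are asymptotically exact if $N/(d\log n)^2$ and $n-N$ tend to infinity in probability. Here $F$ and $d$ may change with $n$. Section 5 shows that for uniform distributions on convex bodies of fixed dimension $d\ge2$, no condition on $N$ or on the boundary is needed. Our results for the lower limit are asymptotic only.

**2. Review of earlier results.** If a region is formed by removing a fixed number $k$ of statistically equivalent blocks, the probability outside it has the beta$(k,n-k+1)$ distribution (Wilks, 1941; Tukey, 1947; Fraser, 1951). The exact upper limit is then $\bar v_\alpha(k-1)$. Campi and Garatti (2008) found the same law for convex programs with a fixed number of supporting constraints. These results do not apply to a random $N$.

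For the convex hull, Efron (1965) showed that $N/n$ is unbiased for the expected probability outside the hull of $n-1$ points. Chatterjee, Diaconis and Holmes (2025) give distribution-free mean squared error bounds, of order $d/n$, for this leave-one-out estimate. In learning theory, Hanneke (2016) and Bousquet, Hanneke, Moran and Zhivotovskiy (2020) treat monotone and stable rules, respectively, which are determined by $k$ observations. Their limits are of order $\{k+\log(1/\alpha)\}/n$, with leading constants greater than one.

The closest work is that of Campi and Garatti (2018, 2023), who allow $N$ to be random and do not assume monotonicity. When $N=k$, the upper limit in the first of these papers is the root $v$ in $(0,1)$ of

$$(n+1)\,v\,b(k;n,v)=\alpha\{1-B(k;n+1,v)\}. \tag{2.1}$$

The second has a similar upper limit and also a lower one. For $k$ large and $k/n$ small, the root of (2.1) exceeds $k/n$ by about $(k\log k)^{1/2}/n$. The binomial limit exceeds it by about $z_\alpha k^{1/2}/n$, where $z_\alpha$ is the upper normal quantile. In their generality some penalty for the randomness of $N$ is necessary (see Section 6). We show that monotonicity removes the penalty completely.

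Estimation of a convex support goes back to Ripley and Rasson (1977). Gayraud (1997) and Arias-Castro, Pateiro-López and Rodríguez-Casal (2019) estimate volumes by splitting the sample. This produces a true binomial count, but uses only part of the data for the region and part for the count. Baldin and Reiß (2016) avoid splitting with

$$\hat\theta=(n+1)|\hat K|/(n+1-N). \tag{2.2}$$

In a Poisson model they show that it is nearly unbiased and attains the minimax rate $n^{-(d+3)/(2d+2)}$. Last and Molchanov (2025) develop such estimators, with normal approximations, for general Poisson hulls. Central limit theorems for $V$ and $N$ separately are known for smooth bodies, polytopes and planar bodies (Reitzner, 2005; Bárány and Reitzner, 2010; Pardon, 2011). We need none of them.

Our proofs use the familiar fact that the outside of a hull is a stopping set (Zuyev, 1999; Baldin and Reiß, 2016), and the derivative formula of Russo (1981). The main new step is Lemma 3.2. Its comparison of coefficients resembles the double count in McMullen's (1970) proof of the upper bound theorem.

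**3. The jackknife upper limit.** A *rule* assigns a subset $R(S)$ of the sample space to every finite sample $S$. Samples are unordered, may be empty and may contain ties; $S+x$ denotes $S$ with the further observation $x$. We assume that the event $y\in R(x_1,\dots,x_n)$ is jointly measurable. The rule is *monotone* if

$$R(S)\subset R(S+x), \tag{3.1}$$

and *stable* if

$$x\in R(S+x)\quad\text{implies}\quad R(S+x)=R(S). \tag{3.2}$$

The following rules have both properties.

(a) $R(S)$ is the convex hull of $S$ with its vertices removed.

(b) $R(S)=\{y: y\prec x\text{ for some }x\in S\}$, where $\prec$ is a strict partial order. This includes the Pareto, or free disposal, hull.

(c) $R(S)=\{y:f(y)<f_r(S)\text{ for all }f\in\mathcal F\}$, where $\mathcal F$ is a family of real functions and $f_r(S)$ is the $r$th largest value of $f$ on $S$ (or $-\infty$ if $S$ has fewer than $r$ points). Nonzero linear functions give the interiors of halfspace depth regions. For samples of curves, the functions $\pm y(t)$ give envelopes.

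If $R$ is monotone and stable, so is $S\mapsto R(S\cap R(S))$. Repeating the peeling step covers the inner convex layers of a sample.

Let $S_n=(X_1,\dots,X_n)$ be independent observations from $F$, and put

$$V_n=1-F(R(S_n)),\qquad N_n=\#\{i\le n:X_i\notin R(S_n)\}.$$

By (3.1) and (3.2), $X_i$ is outside $R(S_n)$ if and only if it is outside the region formed from the other observations. Hence $N_n$ is the jackknife count. With $\xi$ uniform on $(0,1)$ and independent of the data, define

$$\Pi_n=B(N_n-1;n,V_n)+\xi\, b(N_n;n,V_n). \tag{3.3}$$

This would be exactly uniform if $N_n$ came from a fresh sample of size $n$.

THEOREM 3.1. *For every monotone stable rule, every $F$, every $n\ge1$ and every $\alpha\in(0,1)$,*

$$P\{V_n>\bar v_\alpha(N_n)\}\le P(\Pi_n\le\alpha)\le\alpha .$$

We first prove a version for finite populations. Fix points $x_1,\dots,x_M$ and let $E=\{1,\dots,M\}$. For $A\subset E$ put

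$$U(A)=\{i\in E:x_i\notin R(x_j:j\in A)\},\qquad \tau(A)=\#U(A).$$

By (3.1), $U(A)$ decreases as $A$ increases. By (3.2), $U(A)$ is unchanged when an element of $A\setminus U(A)$ is deleted from $A$.

Regard $A$ as hidden, and say that we *inspect* $i$ when we ask whether $i\in A$. Consider the following search. If $Q$ is the set inspected so far, let $T=A\cup(E\setminus Q)$, which is known from the answers. If $U(T)\subset Q$, stop. Otherwise inspect the smallest element of $U(T)\setminus Q$, and repeat.

LEMMA 3.1. *Started from any $Q\subset U(A)$, the search inspects only elements of $U(A)$, and it stops exactly when $Q=U(A)$.*

PROOF. Since $T\supset A$, we have $U(T)\subset U(A)$. This gives the first assertion, and shows that the search stops if $Q=U(A)$. Conversely, suppose $U(T)\subset Q$. The elements of $T\setminus A$ lie outside $Q$, hence outside $U(T)$. They can therefore be deleted from $T$ one at a time without changing $U$. Thus $U(A)=U(T)\subset Q$. □

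Start from the empty set and, after the search has stopped, inspect the remaining elements in increasing order. Record each answer as 1 (in $A$) or 0. The resulting string determines $A$. We thus have a bijection between subsets of size $n$ and binary strings of length $M$ with $n$ ones. Let $Z_t$ be the number of ones among the first $t$ answers, so that $Z_\tau=\#\{A\cap U(A)\}$.

By Lemma 3.1, the first $t$ answers determine whether $\tau>t$. Let $q_t(k)$ be the proportion of the $\binom tk$ strings of length $t$ with $k$ ones for which $\tau>t$. Changing one answer changes which elements are inspected afterwards, so the next lemma is not an immediate consequence of monotonicity.

LEMMA 3.2. *For $0\le t<M$, $\;q_t(0)\ge q_t(1)\ge\dots\ge q_t(t)$.*

PROOF. Let $t\ge1$, and let $A$ contain each element independently with probability $p$. The answers are then independent Bernoulli variables, so

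$$P_p(\tau>t)=\sum_{k=0}^t q_t(k)\binom tk p^k(1-p)^{t-k}.$$

We differentiate in two ways. Direct differentiation gives the left side of

$$t\sum_{k=0}^{t-1}\{q_t(k)-q_t(k+1)\}\binom{t-1}{k}p^k(1-p)^{t-1-k}
=-\frac{d}{dp}P_p(\tau>t)=\sum_{i\in E}P_p(A\setminus\{i\}\in\mathcal D_i), \tag{3.4}$$

where

$$\mathcal D_i=\{A\subset E\setminus\{i\}:\ \tau(A\cup\{i\})\le t<\tau(A)\}.$$

The right side is Russo's formula. It follows by differentiating in the inclusion probability of each element separately, because $\tau$ is decreasing.

Fix $i$ and $A\in\mathcal D_i$. We must have $i\in U(A\cup\{i\})$, since otherwise stability would give $U(A)=U(A\cup\{i\})$. Run the search for $A\cup\{i\}$ from the empty set. It ends with $Q_1=U(A\cup\{i\})$, which contains $i$ and has at most $t$ elements. By monotonicity $Q_1\subset U(A)$. We may therefore run the search for $A$, starting from $Q_1$, until $t$ elements have been inspected in all. Call this set $Q(A)$. The stopping condition fails there, since $\tau(A)>t$.

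Suppose that $A'\subset E\setminus\{i\}$ agrees with $A$ on $Q(A)$. Both runs are then the same for $A'$ as for $A$. Lemma 3.1 gives $A'\in\mathcal D_i$ and $Q(A')=Q(A)$. Consequently $\mathcal D_i$ is a disjoint union of classes, each defined by prescribing the answers at exactly $t-1$ elements of $E\setminus\{i\}$.

The right side of (3.4) is therefore a nonnegative combination of the polynomials $p^k(1-p)^{t-1-k}$, $0\le k<t$. These are linearly independent, so the coefficients on the left are nonnegative. □

Now let $A$ be a simple random sample of size $n$ from $E$. The string of answers is uniform among strings with $n$ ones. Hence $Z_t$ is a Markov chain, and $P(\tau>t\mid Z_t=k)=q_t(k)$. Let $h_t$ and $H_t$ be the hypergeometric probability and distribution functions of $Z_t$.

THEOREM 3.2. *For a monotone stable rule and simple random sampling from any finite population,*

$$\Pi^{(M)}=H_\tau(Z_\tau-1)+\xi h_\tau(Z_\tau)$$

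*satisfies $P(\Pi^{(M)}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

PROOF. Let $\phi_t(k)=P\{H_t(k-1)+\xi h_t(k)\le\alpha\}$. Then $E\phi_t(Z_t)=\alpha$ for each fixed $t$. Put

$$\psi_t(k)=E\{\phi_{t+1}(Z_{t+1})\mid Z_t=k\}-\phi_t(k),$$

so that $E\psi_t(Z_t)=0$. Summing the increments up to time $\tau$, we get

$$P(\Pi^{(M)}\le\alpha)=E\phi_\tau(Z_\tau)=\alpha+\sum_{t=0}^{M-1}E\{q_t(Z_t)\psi_t(Z_t)\}. \tag{3.5}$$

Fix $t$, and let $k_0$ be the least $k$ with $H_t(k)>\alpha$. For $k<k_0$ we have $\phi_t(k)=1$ and so $\psi_t(k)\le0$. For $k>k_0$ we have $\phi_t(k)=0$ and so $\psi_t(k)\ge0$. By Lemma 3.2,

$$E\{q_t(Z_t)\psi_t(Z_t)\}=E[\{q_t(Z_t)-q_t(k_0)\}\psi_t(Z_t)]\le0. \qquad □$$

PROOF OF THEOREM 3.1. Take as population $M$ independent observations from $F$. By exchangeability, Theorem 3.2 remains true, unconditionally, with $A=\{1,\dots,n\}$. Then $Z_\tau=N_n$. As $M\to\infty$, the strong law applied conditionally on $S_n$ gives $\tau/M\to V_n$ a.s. Also $h_t(k)\to b(k;n,v)$ whenever $t/M\to v$. Hence $\Pi^{(M)}\to\Pi_n$ a.s.

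Fatou's lemma gives $P(\Pi_n<\alpha)\le\alpha$ for every $\alpha$, and therefore $P(\Pi_n\le\alpha)\le\alpha$. Finally, $V_n>\bar v_\alpha(N_n)$ implies $\Pi_n\le B(N_n;n,V_n)<\alpha$. □

A rule which ignores the data is monotone and stable, and makes $\Pi_n$ exactly uniform. So Theorem 3.1 cannot be improved. Almost the same is true for convex hulls alone.

COROLLARY 3.1. *Inequality* (1.2) *holds for every distribution on $\mathbb R^d$, with $N$ the number of distinct vertices. If $d\ge2$ and a nondecreasing function $u$ satisfies $P\{V>u(N)\}\le\alpha$ for all $F$, then $u(k)\ge\bar v_\alpha(k-1)$ for $1\le k\le n$.*

PROOF. For atomless $F$ use rule (a). In general, attach independent uniform marks to the observations. Let $(y,s)\in R(S)$ if $y$ is a point of the hull other than a vertex, or if $y$ occurs in $S$ with a mark less than $s$. This rule is monotone and stable. It has $N_n=N$ a.s. and $V_n\ge V$, so (1.2) follows.

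Suppose $u(k)<v<\bar v_\alpha(k-1)$ with $v>0$. Let $F$ spread mass $v$ uniformly on a circle and put the rest at its centre. Then $V\ge v$, while $N$ exceeds the number of observations on the circle by at most one. Hence $P\{V>u(N)\}\ge B(k-1;n,v)>\alpha$. □

Table 3.1 compares the binomial limit with (2.1).

TABLE 3.1
*Limiting values, as $n\to\infty$, of $n$ times the upper limit for $\alpha=.05$*

| $N$ | 10 | 100 | 1000 |
|---|---|---|---|
| Limit (2.1) | 21.8 | 133.8 | 1110.0 |
| Theorem 3.1 | 17.0 | 118.1 | 1053.6 |

**4. Asymptotic exactness.** Throughout this section the rule is monotone and stable. Since the error in Theorem 3.1 has one sign, its total over all levels is a difference of means:

$$\Delta_n=\int_0^1\{\alpha-P(\Pi_n\le\alpha)\}\,d\alpha=E\Pi_n-\tfrac12 .$$

If the integrand equals $D$ at $\alpha$, it is at least $D-u$ at $\alpha-u$. Hence

$$0\le\alpha-P(\Pi_n\le\alpha)\le(2\Delta_n)^{1/2}. \tag{4.1}$$

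We bound $\Delta_n$ in terms of the effect of one observation on $V_n$. Put

$$I_n(v)=n\{P(V_{n-1}>v)-P(V_n>v)\}\ge0 .$$

LEMMA 4.1. *For $0<a<1$,*

$$\Delta_n\le P(V_n\le a)+\frac1{2\sqrt n}\int_a^1\frac{I_n(v)}{v^{3/2}(1-v)^{1/2}}\,dv .$$

PROOF. Return to the finite population, with $M$ so large that $s=\lceil aM\rceil$ satisfies $n<s<M$. Put

$$m_t(k)=H_t(k-1)+\tfrac12h_t(k),\qquad \chi_t(k)=E\{m_{t+1}(Z_{t+1})\mid Z_t=k\}-m_t(k).$$

Then $Em_t(Z_t)=\frac12$ and $E\chi_t(Z_t)=0$. Replacing $\tau$ by $\max(\tau,s)$ and summing increments as in (3.5), we obtain

$$E\Pi^{(M)}-\tfrac12\le P(\tau<s)+\sum_{t=s}^{M-1}E\{q_t(Z_t)\chi_t(Z_t)\}. \tag{4.2}$$

Summation by parts gives

$$E\{q_t(Z_t)\chi_t(Z_t)\}=\sum_{k=1}^n\{q_t(k-1)-q_t(k)\}\,E\{\chi_t(Z_t);Z_t<k\}.$$

Let $Z'$ be an independent copy of the chain. Since $m_t(k)=\frac12+\frac12E\,\mathrm{sgn}(k-Z'_t)$,

$$E\{\chi_t(Z_t);Z_t<k\}=\tfrac12E\{\mathrm{sgn}(Z_{t+1}-Z'_{t+1})-\mathrm{sgn}(Z_t-Z_t');\ Z_t<k\}.$$

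The part on which also $Z'_t<k$ vanishes by symmetry. If $Z_t<k\le Z_t'$, the difference of signs is 1 when $Z_{t+1}=Z'_{t+1}=k$, and 0 otherwise. The last display therefore equals

$$\tfrac12P(Z_t=k-1,Z_{t+1}=k)\,P(Z_t=Z_{t+1}=k)\le\frac{k\,h_{t+1}(k)}{2(t+1)}\,h_t(k).$$

Changing a randomly chosen one to a zero turns a uniform string with $n$ ones into a uniform string with $n-1$ ones. It lowers $Z_t$ with probability $Z_t/n$. So, with subscripts indicating the sample size,

$$\sum_{k=1}^n k\,h_t(k)\{q_t(k-1)-q_t(k)\}=n\{P_{n-1}(\tau>t)-P_n(\tau>t)\}.$$

By Lemma 3.2, the $t$th term in (4.2) is at most this quantity multiplied by $\max_k h_{t+1}(k)/\{2(t+1)\}$.

Average over populations drawn from $F$, and write the sum in (4.2) as an integral over $v$, with $t=\lfloor vM\rfloor$. The integrand of the resulting bound is at most $n/(2a)$. As $M\to\infty$ it converges, except at countably many $v$, to $I_n(v)\max_kb(k;n,v)/(2v)$. Also $\limsup P(\tau<s)\le P(V_n\le a)$. The lemma follows from bounded convergence and the standard bound $b(k;n,v)\le\{nv(1-v)\}^{-1/2}$. □

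Say that a rule has *rank* $c$, where $c$ is a positive integer, if $y\in R(S)$ always implies $y\in R(S_0)$ for some subsample $S_0$ of at most $c$ observations. Rule (a) has rank $d+1$ by Carathéodory's theorem, and rule (b) has rank 1.

THEOREM 4.1. *Let the rule be monotone and stable, let $F$ be arbitrary and let $0<a<1$.*

(i) *For every $m\ge1$,*

$$\frac1m\sum_{n=m+1}^{2m}\Delta_n\le P(V_{2m}\le a)+\Big(\frac2{ma}\Big)^{1/2}.$$

(ii) *If the rule has rank $c$, then for every $n\ge1$,*

$$\Delta_n\le P(V_n\le a)+\frac{Cc\,\log(e+\mu/a)}{(na)^{1/2}},$$

*where $\mu=EV_{\lfloor n/2\rfloor}$ and $C$ is an absolute constant.*

PROOF. For (i), note that $V_n\ge V_{2m}$ and that the terms $I_n(v)/n$ telescope. Hence $\sum_{n=m+1}^{2m}n^{-1/2}I_n(v)\le(2m)^{1/2}$. Apply Lemma 4.1 together with

$$\tfrac12\int_a^1v^{-3/2}(1-v)^{-1/2}dv=\{(1-a)/a\}^{1/2}.$$

In (ii) we may suppose $n\ge4c$, since otherwise $c(na)^{-1/2}>\frac12\ge\Delta_n$. We shall prove that, for $0<w\le1$,

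$$\int_{1-w}^1I_n(v)\,dv\le cw,\qquad \int_0^wI_n(v)\,dv\le16cw\{1+\log^+(3\mu/w)\}. \tag{4.3}$$

Both parts use the inequality

$$\min(u,w)-\min(u',w)\le\min(1,w/u)(u-u'),\qquad 0\le u'\le u. \tag{4.4}$$

Let $W=1-V_n$, and let $W_i$ be the same quantity with $X_i$ deleted. A point of $R(S_n)$ is lost by at most $c$ of the $n$ deletions, so $\sum_i(W-W_i)\le cW$. The first integral in (4.3) equals $E\sum_i\{\min(W,w)-\min(W_i,w)\}$. By (4.4) it is at most $cw$.

For the second, let $S=S_{n-1}$, let $Y$ be an independent observation, and put $\gamma(S,y)=F\{x:y\in R(S+x)\}$. By (4.4),

$$\begin{aligned}
\int_0^wI_n(v)\,dv&=nE\{\min(V_{n-1},w)-\min(V_n,w)\}\\
&\le nE\{\min(1,w/V_{n-1})\,\gamma(S,Y);\ Y\notin R(S)\}\\
&\le n\int_0^1\min\big[w,\ P\{Y\notin R(S),\ \gamma(S,Y)>u\}\big]\,du .
\end{aligned}\tag{4.5}$$

We bound the last probability by splitting the sample, as is done for $\varepsilon$-nets (Haussler and Welzl, 1987). Form $S'$ by deleting $l=\lfloor(n-1)/(2c)\rfloor\ge n/(4c)$ observations from $S$ at random. Any $c$ given observations all survive with probability at least $\frac12$. Hence, given $S$ and $Y$, the variable $\gamma(S',Y)$ has mean at least $\gamma(S,Y)/2$. It never exceeds $\gamma(S,Y)$, so it is at least $\gamma(S,Y)/4$ with probability at least $\frac13$.

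If $Y\notin R(S)$, then $Y\notin R(S')$, and $Y\notin R(S'+X)$ for each deleted $X$. The deleted observations are independent draws from $F$, independent of $(S',Y)$, and $S'$ has at least $\lfloor n/2\rfloor$ points. Therefore

$$P\{Y\notin R(S),\gamma(S,Y)>u\}\le3P\{Y\notin R(S),\gamma(S',Y)>u/4\}\le3\mu(1-u/4)^l\le3\mu e^{-nu/(16c)}.$$

Substitution in (4.5) completes the proof of (4.3).

Now split the integral in Lemma 4.1 at $\frac12$. Below $\frac12$, use the intervals $[2^ja,2^{j+1}a]$, $j\ge0$. By (4.3) they contribute at most a constant times $c\log(e+\mu/a)\sum_j(2^ja)^{-1/2}$. Above $\frac12$, use the intervals $[1-2^{-j},1-2^{-j-1}]$, $j\ge1$. They contribute at most a constant times $c\sum_j2^{-j/2}$. This proves (ii). □

We call the binomial limits *asymptotically exact* if, for every $\alpha\in(0,1)$,

$$P\{V_n>\bar v_\alpha(N_n)\}\to\alpha,\qquad P\{V_n<\underline v_\alpha(N_n)\}\to\alpha,$$

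and

$$T_n=(N_n-nV_n)/\{nV_n(1-V_n)\}^{1/2}$$

is asymptotically standard normal. A sufficient condition is

$$\Delta_n\to0\quad\text{and}\quad nV_n(1-V_n)\to\infty\ \text{ in probability}. \tag{4.6}$$

Indeed, $\Pi_n$ is then asymptotically uniform by (4.1). By the normal approximation to the binomial, it differs by $o_p(1)$ from each of $B(N_n;n,V_n)$, $B(N_n-1;n,V_n)$ and $\Phi(T_n)$.

COROLLARY 4.1. *For monotone stable rules, suppose that $n-N_n\to\infty$ in probability.*

(i) *If the rule and $F$ are fixed and $N_n\to\infty$ in probability, the binomial limits are asymptotically exact along a set of sample sizes of density one.*

(ii) *If the rule has rank $c$ and $N_n/(c\log n)^2\to\infty$ in probability, they are asymptotically exact along the whole sequence. Here the rule, $c$ and $F$ may all depend on $n$.*

PROOF. In the finite population, $\tau\le t$ implies $Z_\tau\le Z_t$, and $\tau\ge t$ implies $n-Z_\tau\le n-Z_t$. Since $EZ_t=nt/M$, Markov's inequality and passage to the limit give

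$$P(V_n\le a,\ N_n\ge k)\le na/k,\qquad P(1-V_n\le a,\ n-N_n\ge k)\le na/k. \tag{4.7}$$

The second half of (4.6) follows in both cases.

For (i), take $a=L/m$ in Theorem 4.1(i). Let $m\to\infty$ and then $L\to\infty$. The Cesàro means of the nonnegative sequence $\Delta_n$ tend to zero, so $\Delta_n\to0$ along a set of density one.

For (ii), choose $k_n$ with $P(N_n\ge k_n)\to1$ and $k_n/(c\log n)^2\to\infty$, and put $na=k_n^{1/2}c\log n$. Then $P(V_n\le a)\to0$ by (4.7). Since $\mu/a\le n$ for large $n$, the other term in Theorem 4.1(ii) also tends to zero. □

The order $(\log n)^2$ in part (ii) cannot be lowered, even for rules of rank 1. Let the sample space consist of the integers $1,\dots,n$ and the vectors in $\{0,1\}^n$. Let $R(S)$ be the set of vectors $y$ with $y_j=1$ for some integer $j\in S$. Put $t=(\log n)^2$. An observation is a uniformly chosen integer with probability $t/n$. Otherwise it is a vector of independent coordinates, each zero with probability $(t/n)^{1/t}$.

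The sample contains $J=t+G_nt^{1/2}$ integers, where $G_n$ is asymptotically standard normal, and they are distinct with probability tending to one. A vector then falls outside the region with probability $p=(t/n)^{J/t}=(t/n)\exp\{-G_n+o_p(1)\}$. Moreover $nV_n=t+(n-t)p$, and $N_n-J$ is conditionally binomial$(n-J,p)$. Hence, in distribution,

$$N_n/(\log n)^2\to1+e^{-G},\qquad T_n\to(G+e^{-G/2}G')/(1+e^{-G})^{1/2},$$

with $G,G'$ independent standard normal variables. The second limit has positive mean.

**5. The volume of a convex support.** Let $F$ be uniform on a convex body $K\subset\mathbb R^d$ of unknown volume $\theta$. Put

$$\underline\theta_\alpha=|\hat K|/\{1-\underline v_\alpha(N)\},\qquad \bar\theta_\alpha=|\hat K|/\{1-\bar v_\alpha(N)\},$$

with $\bar\theta_\alpha=\infty$ if $N=n$. These limits depend only on the volume of the hull and its number of vertices.

THEOREM 5.1. *Let the observations be uniform on a convex body $K\subset\mathbb R^d$.*

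(i) *For all $K$, $d$, $n$ and $\alpha$, $\;P(|\hat K|\le\theta\le\bar\theta_\alpha)\ge1-\alpha$.*

(ii) *Fix $d\ge2$ and $0<\alpha<\frac12$. As $n\to\infty$, uniformly over all convex bodies $K$,*

$$P(\theta<\underline\theta_\alpha)\to\alpha,\qquad P(\theta>\bar\theta_\alpha)\to\alpha,\qquad \bar\theta_\alpha-\underline\theta_\alpha=\{2z_\alpha+o_p(1)\}\,\theta N^{1/2}/n,$$

*and the distribution function of $n(\hat\theta-\theta)/(\theta N^{1/2})$, with $\hat\theta$ as in* (2.2), *converges to $\Phi$.*

PROOF. Part (i) is Corollary 3.1. For (ii) it is enough to consider an arbitrary sequence of bodies of volume one. Let $w(\varepsilon)$ be the volume of the set of points of $K$ which lie in some closed halfspace of probability at most $\varepsilon$. We use the following results of Bárány and Larman (1988); see also Bárány (2007). For $n$ large, $\varepsilon$ small and $\lambda\ge1$, with constants and thresholds depending only on $d$,

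$$EV_n\le C_d\,w(1/n),\qquad w(\lambda\varepsilon)\le C_d\lambda^dw(\varepsilon),$$

$$C_d^{-1}\varepsilon\{\log(1/\varepsilon)\}^{d-1}\le w(\varepsilon)\le C_d\,\varepsilon^{2/(d+1)}.$$

Fix $\eta\in(0,1)$ and put $a=w(\eta/n)/2$. A point in a halfspace of probability at most $\eta/n$ belongs to $\hat K$ only if the halfspace contains an observation, which has probability at most $\eta$. Markov's inequality for the volume of the covered points of this kind gives $P(V_n\le a)\le2\eta$.

The quoted bounds show that $\mu/a$ stays bounded and, because $d\ge2$, that $na\to\infty$. Theorem 4.1(ii) with $c=d+1$ now gives $\limsup\Delta_n\le2\eta$. Since $\eta$ is arbitrary, $\Delta_n\to0$ and $nV_n\to\infty$ in probability. Also $EV_n\to0$. Thus (4.6) holds, which gives the two error probabilities and the asymptotic normality of $T_n$.

In particular $N/(nV_n)\to1$, $N\to\infty$ and $N/n\to0$ in probability. The assertion about $\hat\theta$ follows from

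$$\hat\theta-1=\{N-(n+1)V_n\}/(n+1-N).$$

The assertion about the length follows because the limits (1.1) equal $[k\pm\{z_\alpha+o(1)\}k^{1/2}]/n$ when $k\to\infty$ and $k/n\to0$. □

The relative length is at worst of order $n^{-(d+3)/(2d+2)}$, the minimax rate mentioned in Section 2. It shrinks automatically for bodies whose hulls have fewer vertices. For a fixed polytope it is of order $(\log n)^{(d-1)/2}/n$.

**6. Remarks.** Stability alone does not suffice for Theorem 3.1. Let $F$ be uniform on $(0,1)$. For given $n$ and $J$ put $v_j=n^{-1+j/(J+1)}$, $1\le j\le J$, and let $k_j(S)$ count the observations in $(0,v_j]$. Take $R(S)=(v_j,1)$, where $j$ is the first index with $B(k_j(S);n,v_j)<\alpha$, or $j=J$ if there is none. This rule is stable. The $J$ standardized counts are asymptotically independent and normal, so the upper limit fails with probability tending to $1-(1-\alpha)^J$. This is close to one for large $J$.

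If the condition is changed to $B(k_j(S)-1;n,v_j)>1-\alpha$, the rule becomes monotone as well as stable. It is then the lower limit which fails with limiting probability $1-(1-\alpha)^J$. So Theorem 3.1 is necessarily one-sided, and some restriction such as the rank condition is needed in Corollary 4.1(ii). We do not know whether $\underline\theta_\alpha$ keeps its level in finite samples for all convex bodies.

Monotonicity alone does not suffice either. Let $R(S)$ be the set of observed values, so that the leave-one-out count is the number of values seen once. For $n$ equally likely values, this count minus $nV_n$ is asymptotically normal with variance $n(2e^{-1}-e^{-2})$ (Esty, 1983). The binomial variance is only $n(e^{-1}-e^{-2})$.

Finally, for the maximum of a continuous sample on the line, $N=1$ and the exact limit is $\bar v_\alpha(0)$, while Theorem 3.1 gives $\bar v_\alpha(1)$. The same difference appears for any fixed number of blocks. For a monotone stable rule, letting the data choose how many observations determine the boundary thus costs one extra count in the upper limit.
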